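\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\xhdr}[1]{\vspace{1.0mm}\noindent{{\bf #1.}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{Simplifying the Bayesian Regret Analysis \\ of Expert Assignment in Human Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Courts and program committees distribute cases among experts whose standards differ and are not known in advance. Valera, Singla and Gomez-Rodriguez modeled such experts as threshold rules and stated that assigning cases by posterior sampling has expected regret $O(\sqrt{T})$ after $T$ rounds. Their proof sketch appeals to a general theorem on reinforcement learning, which requires finitely many feature values and loses a logarithmic factor. Is there a direct reason why the bound holds?

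In this paper, we prove it by counting the decisions that the sampled thresholds mispredict. With $n$ experts and $m$ decisions per round, exact posterior sampling has Bayesian regret at most $4n\sqrt{mT}$. This holds for Beta priors, or any other prior with continuous marginals, and for any sequence of individuals that is fixed in advance or drawn independently of the thresholds and the algorithm. The features may be discrete or continuous. The proof takes half a page and uses no concentration inequality, information theory or earlier regret bound.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Two judges who agree on the risk posed by a defendant may still disagree on whether to release her. A common way to model this is to give each decision maker her own threshold on the risk~\cite{corbett2017,kleinberg2018}. Within this model, Valera, Singla and Gomez-Rodriguez~\cite{valera2018} proposed to improve accuracy and fairness by choosing who takes each decision. If the thresholds are unknown, their algorithm draws them from the posterior~\cite{thompson1933} and computes a maximum weight matching for the values drawn. Their main theorem, the first in~\cite[Section 4]{valera2018}, states that its expected regret is $O(\sqrt{T})$.

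The only argument for this theorem that we know of is the original sketch. It treats each assignment as an action in a Markov decision process and invokes the bound of Osband, Russo and Van Roy~\cite{osband2013}, whose proof builds confidence sets from concentration inequalities and sums their widths. The outcome is $O(S\sqrt{KT\log(SKT)})$, where $S$ counts the realizations of the features and $K = n!/(n-m)!$ counts the assignments of $m$ decisions to $n$ experts. A shorter general route to such bounds is the information ratio~\cite{russo2016}, which Neu et al.~\cite{neu2022} adapted to contextual problems. However, their bounds ask for a prior of finite entropy or a Lipschitz log-likelihood, and thresholds with Beta priors have neither. One can discretize the thresholds at the risks of the $mT$ individuals, but the entropy may then grow as $\log T$.

In this work, we use instead that decisions are noiseless and that each threshold is a single number. The expected regret is at most the expected number of decisions that the sampled thresholds mispredict, and these mistakes are of two kinds:
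\begin{itemize}[noitemsep]
\item[I.] The sampled threshold is within prior mass $\eps$ of the individual's risk. For a given expert and individual, this has probability at most $2\eps$, because a posterior sample is, unconditionally, a sample from the prior.
\item[II.] The sampled threshold is farther away. The mistake then rules out prior mass at least $\eps$, which can happen at most $1/\eps$ times per threshold.
\end{itemize}
Balancing the two gives Bayesian regret at most $4n\sqrt{mT}$ (Theorem~\ref{th:main}). We assume only that the prior has continuous marginals, that the samples come from the exact posterior, and that the individuals are chosen independently of the thresholds and the algorithm.

The reduction to the prediction error of the sample is due to Russo and Van Roy~\cite{russo2014} and is also the first step in~\cite{osband2013}; we include its one-line proof. Charging mistakes to the hypotheses they eliminate is classical~\cite{littlestone1988}, and treating small and large errors separately recalls the eluder dimension argument of~\cite{russo2014}. A similar balance for thresholds appears in lower bounds for smoothed online learning~\cite{block2022,block2024}, where the randomness lies in the data. Our contribution is to observe that the posterior sample supplies the randomness needed in I, so that I and II replace all of the remaining analysis.

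Finally, we give three complements, none of which is needed for the main proof: (i) for uniform priors and worst-case sequences of individuals, no algorithm improves on the rate $\sqrt{T}$; (ii) the closed form displayed in~\cite{valera2018}, which in general is not the exact posterior, has bounded regret on any fixed finite feature space but no $O(\sqrt{T})$ bound uniform over all sequences; and (iii) our proof extends to the fairness objective of~\cite{valera2018} when its Lagrange multipliers are fixed and bounded.

\section{Preliminaries}
\label{sec:preliminaries}
In this section, we recall from~\cite{valera2018} how experts decide and how an assignment is valued.

\xhdr{Experts and their thresholds}
An individual has features $x \in \mathbb{R}^d$, a sensitive attribute $z \in \{0,1\}$ and a label $y \in \{0,1\}$. We call $p = p_{Y=1|x,z}$ her \emph{risk} and take it to be known. Each expert $v \in [n]$ has two thresholds $\theta_{v,0}, \theta_{v,1} \in [0,1]$ and takes the decision $\II(p \geq \theta_{v,z})$. We write $\theta$ for the vector of all $2n$ thresholds.

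\xhdr{Assignments and their utilities}
In round $t \in [T]$, there are $m \leq n$ individuals, with risks $p_i(t)$ and attributes $z_i(t)$. An \emph{assignment} is a list $\vb = (v_1,\ldots,v_m)$ of distinct experts, one for each individual. Given a cost $c \in (0,1)$, its utility is
\begin{equation}
U_t(\vb,\theta) = \sum_{i=1}^{m} (p_i(t)-c)\, \II\big(p_i(t) \geq \theta_{v_i,z_i(t)}\big).
\end{equation}

\section{Problem Formulation}
\label{sec:formulation}
In this section, we state our assumptions, describe the algorithm and define its regret.

\xhdr{Thresholds and individuals}
The vector $\theta$ is drawn once from a known prior, under which each $\theta_{v,z}$ has a continuous distribution function $F_{v,z}$. The Beta priors of~\cite{valera2018} are an example. The sequence of individuals is arbitrary and fixed in advance. By conditioning, our upper bounds also hold for random sequences that are independent of $\theta$ and of the algorithm's randomness, such as independent draws from a population.

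\xhdr{Assignment by posterior sampling}
Let $\Dcal(t)$ be the history of the first $t$ rounds. In round $t$, the algorithm uses fresh randomness to draw $\hat\theta(t)$ from the conditional distribution of $\theta$ given $\Dcal(t-1)$. It selects an assignment $\vb(t)$ that maximizes $U_t(\cdot,\hat\theta(t))$ and observes the $m$ decisions. Ties are broken by a fixed order, although Theorem~\ref{th:main} does not depend on this.

Let $\theta^L_{v,z}(t)$ be the largest risk in group $z$ on which expert $v$ has decided $0$ by the end of round $t$, or $0$ if there is none. Let $\theta^H_{v,z}(t)$ be the smallest on which she has decided $1$, or $1$ if there is none. The posterior is the prior conditioned on every threshold lying in its interval $(\theta^L_{v,z},\theta^H_{v,z}]$. We need just two properties of the sample:
\begin{itemize}[noitemsep]
\item[(a)] $\hat\theta(t)$ has the same distribution as $\theta$, since $\PP(\hat\theta(t) \in A) = \EE[\PP(\theta \in A \mid \Dcal(t-1))] = \PP(\theta \in A)$.
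\item[(b)] $\theta^L_{v,z}(t-1) < \hat\theta_{v,z}(t) \leq \theta^H_{v,z}(t-1)$ almost surely, since the same is true of $\theta_{v,z}$.
\end{itemize}

\xhdr{Regret}
The regret is the utility lost by not knowing the thresholds:\footnote{The displayed definition in~\cite{valera2018} averages over the decisions and has the opposite sign, but the arguments there concern the cumulative loss used here. Dividing our bounds by $mT$ gives the averaged versions.}
\begin{equation}
R(T) = \sum_{t=1}^{T} \Big( \max_{\vb} U_t(\vb,\theta) - U_t(\vb(t),\theta) \Big).
\end{equation}
Unless $\theta$ is explicitly fixed, expectations are over both the prior and the algorithm. Thus $\EE[R(T)]$ is the Bayesian regret, as in the result of~\cite{osband2013} on which the original theorem rests.

\section{Proposed Analysis}
\label{sec:analysis}
In this section, we prove the main theorem and discuss its scope. We then turn to fairness constraints.

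\xhdr{Regret under no fairness constraints}
The following is the theorem of~\cite{valera2018} with explicit constants.

\begin{theorem}\label{th:main}
For every prior with continuous marginals and every fixed sequence of individuals, assignment by posterior sampling satisfies
\[
\EE[R(T)] \leq 4n\sqrt{mT}.
\]
If the pairs $(p_i(t),z_i(t))$ take at most $s$ distinct values, then also $\EE[R(T)] \leq ns$.
\end{theorem}

\begin{proof}
Say that a \emph{mistake} occurs on individual $i$ in round $t$ if the decision of her assigned expert differs from the one predicted by $\hat\theta(t)$. Let $M$ be the total number of mistakes. By (a), $\EE[\max_{\vb} U_t(\vb,\theta)] = \EE[\max_{\vb} U_t(\vb,\hat\theta(t))]$, and the latter maximum is attained at $\vb(t)$. Since $|p_i(t)-c| \leq 1$, it follows that
\begin{equation}\label{eq:reduction}
\EE[R(T)] = \sum_{t=1}^{T} \EE\big[ U_t(\vb(t),\hat\theta(t)) - U_t(\vb(t),\theta) \big] \leq \EE[M].
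\end{equation}
For every round $t$, individual $i$ and expert $v$, whether assigned to her or not, define the \emph{gap}
\[
\big| F_{v,z}(\hat\theta_{v,z}(t)) - F_{v,z}(p) \big|, \qquad \text{where } p = p_i(t) \text{ and } z = z_i(t).
\]
The gap of a mistake is that of the assigned expert. Fix $\eps > 0$.

\smallskip
\noindent --- \emph{Small gaps.}
By (a) and continuity, $F_{v,z}(\hat\theta_{v,z}(t))$ is uniform on $[0,1]$, while $F_{v,z}(p)$ is a constant. Hence each of the $nmT$ gaps is at most $\eps$ with probability at most $2\eps$. The expected number of mistakes with gap at most $\eps$ is therefore at most $2\eps nmT$.

\smallskip
\noindent --- \emph{Large gaps.}
Fix $v$ and $z$. The mass $F_{v,z}(\theta^H_{v,z}(t)) - F_{v,z}(\theta^L_{v,z}(t))$ starts at $1$, never increases and stays nonnegative. Expert $v$ takes at most one decision in round $t$. If a mistake occurs on it, for an individual of group $z$ with risk $p$, then (b) gives
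\begin{align*}
\theta^L_{v,z}(t-1) &< \hat\theta_{v,z}(t) \leq p = \theta^L_{v,z}(t) && \text{if the decision is } 0,\\
\theta^H_{v,z}(t-1) &\geq \hat\theta_{v,z}(t) > p = \theta^H_{v,z}(t) && \text{if the decision is } 1.
\end{align*}
In both cases the mass drops by at least the gap. Hence each of the $2n$ thresholds accounts for at most $1/\eps$ mistakes with gap larger than $\eps$.

\smallskip
Adding the two counts and taking $\eps = 1/\sqrt{mT}$, we obtain
\begin{equation}\label{eq:mistakes}
\EE[M] \leq 2\eps nmT + \frac{2n}{\eps} = 4n\sqrt{mT}.
\end{equation}
For the second claim, (b) shows that a mistake can occur only the first time an expert meets a given pair $(p,z)$. Thus $M \leq ns$ almost surely.
\end{proof}

Theorem~\ref{th:main} also contains the more detailed bound $O(S\sqrt{KT\log(SKT)})$ from the original sketch. Indeed, if the individuals of a round have $S$ possible joint realizations, then $s \leq mS$. Since $R(T) \leq mT$ and $K \geq n\,(m-1)! \geq nm^2/5$, we get
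\[
\EE[R(T)] \leq \min(nmS,\, mT) \leq m\sqrt{nST} \leq \sqrt{5SKT}.
\]
Moreover, the dependence on $T$ in the first bound of the theorem cannot be improved (see Appendix~\ref{app:lower}):

\begin{proposition}\label{prop:lower}
Let $n=m=2$ and $c=1/4$, and let the thresholds be independent and uniform. For every $T$, there is a sequence of individuals on which every algorithm has $\EE[R(T)] \geq (\lfloor\sqrt{T}\rfloor-1)/1100$.
\end{proposition}

\xhdr{Regret under rescaled Beta samples}
For independent $\mathrm{Beta}(\alpha,\beta)$ priors, the posterior density of a threshold at $u \in (\theta^L,\theta^H]$ is proportional to $u^{\alpha-1}(1-u)^{\beta-1}$. The closed form displayed in the arXiv version of~\cite{valera2018} is instead proportional to
\begin{equation}\label{eq:rescaled}
(\theta^H-u)^{\alpha-1}(u-\theta^L)^{\beta-1}.
\end{equation}
The two agree for $\alpha=\beta=1$, but not in general. We have read ``posterior samples'' as samples from the exact posterior, which the appeal to~\cite{osband2013} requires. The next result, proven in Appendix~\ref{app:rescaled}, covers the other reading for finite feature spaces, the case treated by the original sketch. It also shows that Theorem~\ref{th:main} would fail under that reading.

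\begin{proposition}\label{prop:rescaled}
Suppose that the algorithm draws the thresholds independently according to Eq.~\ref{eq:rescaled}.
\begin{itemize}[noitemsep]
\item[(i)] If all risks lie in a finite set $\Pcal$, then for every fixed $\theta \in (0,1]^{2n}$ the expected regret is bounded by a constant that depends only on $n$, $m$, $\alpha$, $\beta$ and $\Pcal$.
\item[(ii)] Let $n=m=2$, $c=1/4$ and $\alpha=\beta=3$, and let the thresholds be independent $\mathrm{Beta}(3,3)$ variables. For each $T \geq 2$, there is a sequence of individuals, depending on $T$, on which $\EE[R(T)] = \Omega(T^{2/3})$.
\end{itemize}
\end{proposition}

\xhdr{Regret under fairness constraints}
The proof of Eq.~\ref{eq:mistakes} never uses how the assignment is chosen, so it applies to other objectives and other solvers. Let $\db_t(\vb,\theta) \in \{0,1\}^m$ be the decisions that assignment $\vb$ produces in round $t$ under thresholds $\theta$.

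\begin{theorem}\label{th:fair}
Consider a prior with continuous marginals and a fixed sequence of individuals. For each $t$, fix a measurable map $A_t$ from threshold vectors to assignments and a function $G_t$ on $\{0,1\}^m$ with values in an interval of length $B$. If $\vb(t) = A_t(\hat\theta(t))$, where $\hat\theta(t)$ is an exact posterior sample, then
\[
\Big| \sum_{t=1}^{T} \EE\big[ G_t(\db_t(A_t(\theta),\theta)) - G_t(\db_t(\vb(t),\theta)) \big] \Big| \leq 4Bn\sqrt{mT}.
\]
\end{theorem}

\begin{proof}
By (a), $\db_t(A_t(\theta),\theta)$ has the same distribution as $\db_t(\vb(t),\hat\theta(t))$. The latter equals $\db_t(\vb(t),\theta)$ unless a mistake occurs in round $t$. Hence the left-hand side is at most $B\,\EE[M]$, and Eq.~\ref{eq:mistakes} applies.
\end{proof}

In~\cite{valera2018}, fairness requires that the number of beneficial decisions received by each group in each round lie in a given band, and the second theorem there concerns the Lagrangian of this problem. Take $G_t$ to be the part of the Lagrangian that belongs to round $t$, and $A_t$ to be its maximizer. If the multipliers are fixed in advance and uniformly bounded, then $B$ does not depend on $T$ and we recover the bound $O(\sqrt{T})$.

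One may also take $A_t$ to be any deterministic solver that always returns an assignment, and $G_t$ to be the indicator that a band is violated. The expected number of rounds with a violation then exceeds its value under known thresholds by at most $4n\sqrt{mT}$.

\section{Conclusions}
\label{sec:conclusions}
In this paper, we have derived the $O(\sqrt{T})$ Bayesian regret bound of Valera, Singla and Gomez-Rodriguez from two facts about an exact posterior sample: it is distributed as the prior, and it agrees with all past decisions. The argument covers continuous features and has no logarithmic factor.

Several questions remain. The proof relies on noiseless decisions and on individuals who do not react to earlier decisions, and it would be useful to know how far either assumption can be weakened. In addition, our lower bound concerns only the dependence on $T$ for worst-case sequences. We have not determined the optimal dependence on $n$ and $m$, or the optimal rate for individuals drawn independently from a fixed population.

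\appendix

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}
The construction follows the block argument used in lower bounds for apple tasting~\cite{helmbold2000,raman2023}.

\xhdr{Problem instance}
In every round, individual $1$ has $z=0$ and a risk $p(t) \in [1/2,3/4]$, and individual $2$ has $z=1$ and risk $3/8$. Call the assignment $(1,2)$ \emph{bold} and the assignment $(2,1)$ \emph{safe}. Consider the event
\[
\Ecal = \big\{ \theta_{1,1} \leq 3/8 < \theta_{2,1}, \quad 1/2 < \theta_{1,0} \leq 3/4 < \theta_{2,0} \big\}.
\]
On $\Ecal$, the safe assignment yields decisions $(0,1)$ and utility $1/8$. The bold one yields decisions $(0,0)$ and utility $0$ if $p(t) < \theta_{1,0}$, and utility at least $1/4$ otherwise. Hence every suboptimal choice costs at least $1/8$. The regret of a round is never negative, so it suffices to count suboptimal choices on $\Ecal$.

\xhdr{Counting suboptimal choices}
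Let $k = \lfloor\sqrt{T}\rfloor$. Split the first $k^2$ rounds into $k$ consecutive blocks of length $k$. Set $p(t) = 1/2 + j/(4k)$ in block $j$, and $p(t)=3/4$ in any remaining rounds. Given $\Ecal$, the index $J$ of the first block with $p(t) \geq \theta_{1,0}$ is uniform on $[k]$.

Fix the algorithm's randomness. Consider a reference run in which safe choices always yield $(0,1)$ and bold choices always yield $(0,0)$, and let $Q$ be the set of blocks in which this run makes a bold choice. On $\Ecal$, the real run makes the same choices as the reference run up to and including the first bold choice in block $J$ or later. If $J \notin Q$, all $k$ choices in block $J$ are suboptimal. If $J$ is the $r$-th smallest element of $Q$, at least $r-1$ earlier choices are suboptimal. Summed over the $k$ values of $J$, these counts are at least $0+1+\cdots+(k-1)$. Since $\PP(\Ecal) = 15/1024$,
\[
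\EE[R(T)] \geq \frac{15}{1024}\cdot\frac{k-1}{2}\cdot\frac{1}{8} \geq \frac{k-1}{1100}.
\]

\section{Proof of Proposition~\ref{prop:rescaled}}
\label{app:rescaled}

\xhdr{Part (i)}
The points of $\Pcal$ cut $(0,1]$ into finitely many cells of the form $(a,b]$, and thresholds in the same cell produce the same decisions. Each interval $(\theta^L_{v,z},\theta^H_{v,z}]$ is a union of cells that includes the cell of $\theta_{v,z}$. There are finitely many such intervals, and the density in Eq.~\ref{eq:rescaled} is positive in the interior of each. Hence there is $q>0$, depending only on $n$, $\alpha$, $\beta$ and $\Pcal$, such that, given any history, all $2n$ samples fall in their true cells with probability at least $q$. When they do, the algorithm selects $\vb^*(t)$, the first maximizer of $U_t(\cdot,\theta)$ in the tie-breaking order.

Call an assignment \emph{new} in round $t$ if it gives some expert a pair $(p,z)$ that she has not met before. The assignment $\vb(t)$ is new in at most $2n|\Pcal|$ rounds. Since $\theta$ is fixed, the history determines whether $\vb^*(t)$ is new, and so
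\[
\PP(\vb(t) \text{ is new}) \geq q\, \PP(\vb^*(t) \text{ is new}).
\]
If neither assignment is new, then the sample, which still satisfies (b), predicts both utilities exactly, and the round has no regret. Any other round has regret at most $m$. Therefore the expected regret is at most $2mn|\Pcal|(1+1/q)$.

\xhdr{Part (ii)}
Use the problem instance of Appendix~\ref{app:lower} with $p(1)=1/2$ and $p(t)=1/2+\delta$ for $t \geq 2$, where $\delta = T^{-1/3}/6$. The event $\Ecal \cap \{\theta_{1,0} \leq 1/2+\delta\}$ has probability $\Omega(\delta)$. Fix any $\theta$ in it. Every safe choice after the first round then costs at least $1/8$.

With a positive probability that depends on neither $T$ nor $\theta$, we have $\hat\theta_{1,0}(1) \leq 1/2 < \hat\theta_{2,0}(1)$ and $\hat\theta_{1,1}(2) \leq 3/8$. Condition on this. The first choice is then bold, and it sets $\theta^L_{1,0}=1/2$ and $\theta^L_{2,1}=3/8$. In round $2$, the safe assignment has predicted utility at least $1/8$. If it is chosen, it sets $\theta^H_{1,1}=3/8$, so the same is true in all later rounds.

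From round $2$ on, the bold assignment has predicted utility $0$ unless $\hat\theta_{1,0}(t) \leq 1/2+\delta$. Until it is chosen again, the interval for $\theta_{1,0}$ remains $(1/2,1]$, so this inequality has conditional probability
\[
\int_0^{2\delta} 30u^2(1-u)^2\,du \leq 80\delta^3 < \frac{1}{2T}
\]
in each round. By a union bound, with probability at least $1/2$ all choices after the first are safe. Hence $\EE[R(T)] = \Omega(\delta(T-1)) = \Omega(T^{2/3})$.

\end{document}
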